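# Stable Low Rank Dynamical Networks with Cores of Dimension-Free Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low rank dynamical network generates all nodes from a few, but the exact relation can be unstable for every choice of those few. We prove that any stationary process of rank $l$ with normalized spectrum has $O((l/\varepsilon)\log(2l/\varepsilon))$ nodes from which stable causal filters reconstruct every node with mean square error $\varepsilon$. The bound involves neither the dimension nor the dynamics, and is optimal up to the logarithm. For the average error, random nodes attain the optimal order $l/\varepsilon$. A version with one more logarithm holds under arbitrary output errors.

## 1. Introduction

Large collections of time series in economics, biology and engineering are often driven by far fewer sources than they have components. Their spectral density $\Phi(z)$ is then singular, which rules out the usual Wiener filter methods for dynamical networks, such as that of Materassi and Salapaka (2012). The low rank dynamical network (LRDN) of Cao and Li (2025) makes use of this singularity. If an $n$-dimensional process $y(t)$ has rank $l$, one picks $l$ nodes forming a full-rank process $y_{\rm l}(t)$ and writes the others as

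$$
y_{\rm m}(t)=H(z)y_{\rm l}(t),\qquad H(z)=\Phi_{\rm ml}(z)\Phi_{\rm l}(z)^{-1}. \tag{1}
$$

All edges then leave a small set of nodes, which we call the core.

However, $H(z)$ need not be stable. If it has poles outside the unit circle, (1) involves the future of the core. Then $H(z)$ is not a causal Wiener filter and cannot be run in real time. Deistler asked whether some choice of the $l$ nodes always makes $H(z)$ stable, and Cao, Lindquist and Picci (2023) gave a counterexample. This leaves open the question on which the model rests: *does low rank imply that a small core causally determines the whole network?*

Earlier results give partial answers. Generic tall rational matrices have no zeros (Anderson and Deistler, 2008), so $l+1$ nodes generically suffice, but with no uniform bound on the filter gain. Dynamic principal components (Brillinger, 1981) use all nodes and two-sided filters. The one-sided representations of Forni et al. (2015) and Gersing (2024) concern an infinite cross-section and assume genericity or a uniform minimum-phase property. Column subset selection (Frieze, Kannan and Vempala, 2004) solves the static problem, but applying it frequency by frequency produces noncausal filters.

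This paper answers the question affirmatively, with no assumption of rationality, genericity or minimum phase. We only scale the nodes so that $\Phi_{ii}\le1$. There are three contributions.

First, we prove a leave-one-out inequality. If each node is estimated from the present and past of all the others, the $n$ error variances add up to at most $200\,l$. Hence $k$ random nodes reconstruct the network with average error $O(l/k)$, which is the optimal order.

Second, as our main result, we show that some core of

$$
O\Big(\frac l\varepsilon\log\frac{2l}\varepsilon\Big)
$$

nodes reconstructs *every* node with error below $\varepsilon$. Neither this number nor the filter gain depends on $n$, the McMillan degree or the delays. In the worst case $l/(8\varepsilon)$ nodes are necessary.

Third, the conclusion survives arbitrary output errors. If every node is within mean square error $\delta$ of a process of rank $l$, a core that is larger by a factor $O(\log(2/\varepsilon))$ reconstructs every node with error below $42\delta+\varepsilon$.

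The model is set up in Section 2, and Section 3 proves the leave-one-out inequality. Section 4 constructs the core. The lower bounds come from the example in Section 5, and Section 6 concludes.

## 2. Low rank network model

Let $y(t)=[y_{(1)}(t),\dots,y_{(n)}(t)]'$ be a real, zero-mean, weakly stationary process with spectral density $\Phi$, and let $V=\{1,\dots,n\}$. An integral without a specified measure is taken over the unit circle with respect to $d\theta/2\pi$. Throughout, we assume

$$
\Phi_{ii}(e^{i\theta})\le 1\quad\text{a.e., for all } i\in V. \tag{2}
$$

Any bounded spectrum satisfies (2) after scaling. A bound on the variances alone would not do, since $n$ uncorrelated nodes occupying disjoint frequency bands form a process of rank one.

### 2.1 Stable Low Rank Dynamical Network

We add a stability requirement to the model of Cao and Li (2025).

**Definition 1 (Stable LRDN).** An LRDN splits the nodes into $y_{\rm l}$ and $y_{\rm m}$, with

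$$
y_{\rm m}(t)=G_{\rm ml}(z)y_{\rm l}(t),\qquad y_{\rm l}(t)=w_{\rm l}(t)+G_{\rm l}(z)y_{\rm l}(t).
$$

Here $G_{\rm ml}$ and $G_{\rm l}$ are proper rational matrices, $G_{\rm l}(\infty)$ has zero diagonal, and $w_{\rm l}$ is white with a positive diagonal covariance. The LRDN is *stable* if all poles of $G_{\rm ml}$, $G_{\rm l}$ and $(I-G_{\rm l})^{-1}$ lie in the open unit disc.

Output errors are covered by the following notion.

**Definition 2 (Approximate rank).** The process $y$ has *rank $l$ up to $\delta$* if $y=x+d$, where $(x,d)$ has a joint spectral density, $\operatorname{rank}\Phi_x\le l$ a.e., and $\mathbb E\,d_{(i)}(t)^2\le\delta$ for all $i$.

The errors may be colored, mutually correlated and correlated with $x$.

### 2.2 Causal Reconstruction Error

Let $H^2$ be the closed span of $1,z^{-1},z^{-2},\dots$ in $L^2$. For a function $f$ on the circle, $|f|$ is its pointwise Euclidean norm and $\|f\|$ its $L^2$ norm. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm. The unit row vectors are denoted by $b_j$.

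**Definition 3 (Core and reconstruction error).** A *core* of length $k$ is a list $S=(j_1,\dots,j_k)$ of nodes, with repetitions allowed. For $\sigma\ge0$, let

$$
e_\sigma(i\,|\,S)=\inf_{h_1,\dots,h_k\in H^2}\Big\{\mathbb E\Big|y_{(i)}(t)-\sum_{\nu=1}^k h_\nu(z)y_{(j_\nu)}(t)\Big|^2+\sigma^2\sum_{\nu=1}^k\|h_\nu\|^2\Big\}. \tag{3}
$$

This is the error of the causal Wiener filter when each entry of $S$ is a sensor with its own white noise of variance $\sigma^2$. It lies in $[0,1]$ and is nondecreasing in $\sigma$. For $\sigma=0$, repetitions are irrelevant. By (2), the infimum is unchanged if the $h_\nu$ are restricted to real polynomials in $z^{-1}$. Any strict upper bound on (3) is therefore achieved by stable FIR filters.

## 3. Causal Wiener filter

This section bounds the total error made when each node is reconstructed from all the others.

Fix a measurable factorization $\Phi=WW^*$ with $W$ of size $n\times r$. We take $r=l$ if $\operatorname{rank}\Phi\le l$ a.e., and $r=n$ otherwise. The factor need not be analytic. Its rows $W_i$ satisfy $|W_i|\le1$. They belong to the Hilbert space $\mathcal H$ of square integrable row functions, with $\langle f,g\rangle=\int fg^*$.

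For a core $S$ and $\sigma>0$, define

$$
T_S:(H^2)^k\to\mathcal H,\quad T_Sh=\sum_\nu h_\nu W_{j_\nu},\qquad Q_S=(I+\sigma^{-2}T_ST_S^*)^{-1}.
$$

The regularized least squares formula gives

$$
\langle Q_Sf,f\rangle=\min_h\big\{\|f-T_Sh\|^2+\sigma^2\|h\|^2\big\},\qquad e_\sigma(i\,|\,S)=\langle Q_SW_i,W_i\rangle. \tag{4}
$$

We begin with a standard estimate for the case in which all nodes are measured.

**Lemma 4.** For $\sigma>0$,

$$
J_\sigma:=\sum_{i\in V}e_\sigma(i\,|\,V)\le\sigma^2\int\log\det(I+\sigma^{-2}\Phi).
$$

**Proof.** Let $v$ be normalized white noise uncorrelated with $y$, and let $\Omega$ be the innovation covariance of $y+\sigma v$. The filtering errors of $y(t)$ and $\sigma v(t)$ differ only in sign. The vector $\sigma v(t)$ is orthogonal to the strict past of $y+\sigma v$, and its covariance with the innovation is $\sigma^2I$. Hence

$$
J_\sigma=\sigma^2\operatorname{tr}(I-\sigma^2\Omega^{-1})\le\sigma^2\log\det(\sigma^{-2}\Omega).
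$$

Finally, $\log\det\Omega=\int\log\det(\sigma^2I+\Phi)$ by the formula of Wiener and Masani (1957). $\square$

For rank $l$ and fixed $\sigma$, this bound grows like $\log n$. To obtain a bound without this factor, we study the Hankel operator attached to each node.

In the space of row functions with $r+n$ entries, put

$$
W_i^\circ=[W_i,\ 0],\qquad \widetilde W_i=[W_i,\ \sigma b_i].
$$

Let $\mathcal M_i$ be the closure of $\sum_{j\ne i}H^2\widetilde W_j$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal M_i^\perp$. Define a contraction on $H^2$ by

$$
\Gamma_ia=\Pi_i(aW_i^\circ).
$$

Then $e_\sigma(i\,|\,V\setminus\{i\})=\|\Gamma_i1\|^2$. The next lemma is a variant of the constant modulus argument of Adamyan, Arov and Krein (1971).

**Lemma 5.** For $s>0$, let

$$
a_i=(I+s\Gamma_i^*\Gamma_i)^{-1}1,\qquad g_i=1-a_i,\qquad \zeta_i=s\Gamma_ia_i.
$$

Then $\Gamma_i^*\zeta_i=g_i$. Moreover, $|g_i|\le2$ and $|\zeta_i|^2\le s$ a.e.

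**Proof.** The first claim restates the definition of $a_i$. Since $z^{-1}\mathcal M_i\subseteq\mathcal M_i$, we have $\Gamma_i(z^{-t}a_i)=\Pi_i(z^{-t}\Gamma_ia_i)$ for $t\ge0$. Thus, for $t\ge1$,

$$
0=\langle z^{-t}a_i,1\rangle=\langle z^{-t}a_i,a_i\rangle+s\langle\Gamma_i(z^{-t}a_i),\Gamma_ia_i\rangle=\int z^{-t}\big(|a_i|^2+s|\Gamma_ia_i|^2\big).
$$

The real integrable function $|a_i|^2+s|\Gamma_ia_i|^2$ is therefore constant. Its integral is $\langle1,a_i\rangle\le1$, which gives both bounds. $\square$

We also use the inequality of Seiler and Simon (1975): for square matrices $X$ and $Y$,

$$
|\det(I+X+Y)|\le\det\big(I+(X^*X)^{1/2}\big)\det\big(I+(Y^*Y)^{1/2}\big).
$$

If $\operatorname{rank}X\le l$, it implies

$$
\log|\det(I+X+Y)|\le l\log(1+\|X\|_1/l)+\|Y\|_1. \tag{5}
$$

**Theorem 6 (Leave-one-out inequality).**

(a) If $\operatorname{rank}\Phi\le l$ a.e. and $0\le\sigma\le1$, then

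$$
\sum_{i\in V}e_\sigma(i\,|\,V\setminus\{i\})\le200\,l+20\,\sigma\sqrt{l\,n}.
$$

(b) If $y$ has rank $l$ up to $\delta$, then

$$
\sum_{i\in V}e_1(i\,|\,V\setminus\{i\})\le2l\log(1+n/l)+2n\delta.
$$

**Proof.** We first prove (a). Since $e_0\le e_\sigma$, the case $\sigma=0$ follows by a limit, so let $\sigma>0$. Denote the sum by $\mathcal E$.

**A causal matrix.** Fix $s>0$ and take $g_i,\zeta_i$ from Lemma 5. Define a bounded $n\times n$ matrix function by

$$
M_{ij}=g_i\widetilde W_i\zeta_j^*.
$$

Let $t\ge0$. For $i\neq j$, we have $z^{-t}g_i\widetilde W_i\in\mathcal M_j$ and $\zeta_j\perp\mathcal M_j$, so $\int z^{-t}M_{ij}=0$.

For the diagonal, note that entry $r+i$ of $\zeta_i$ vanishes, because it vanishes for $W_i^\circ$ and for all elements of $\mathcal M_i$. Hence

$$
\int z^{-t}M_{ii}=\langle\Gamma_i(z^{-t}g_i),\zeta_i\rangle=\langle z^{-t}g_i,g_i\rangle=\int z^{-t}|g_i|^2.
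$$

Put $D=\operatorname{diag}(1-|g_i|^2/8)$ and $F=D+M/8$. We have shown that the bounded function $F-I$ contains only negative powers of $z$. So $\det F$ is bounded and analytic in $|z|>1$, with value $1$ at infinity. Jensen's inequality gives

$$
\int\log|\det F|\ge0. \tag{6}
$$

**Use of the rank.** Set $\beta=(\sum_i|g_i|^2)^{1/2}(\sum_i|\zeta_i|^2)^{1/2}$. Split $M=M^0+M^1$, where $M^0_{ij}=g_iW_i^\circ\zeta_j^*$. At almost every frequency,

$$
\operatorname{rank}M^0\le l,\qquad\|M^0\|_1\le\beta,\qquad\|M^1\|_1\le\sigma\beta,\qquad \tfrac12I\le D\le I.
$$

Applying (5) to $D^{-1}F$ yields

$$
\log|\det F|\le-\frac18\sum_i|g_i|^2+l\log\Big(1+\frac\beta{4l}\Big)+\frac{\sigma\beta}4.
$$

Write $\gamma(s)=\sum_i\|g_i\|^2$ and $Z(s)=\sum_i\|\zeta_i\|^2$, so that $\int\beta\le\sqrt{\gamma Z}$. We integrate the last display and use (6), the concavity of the logarithm, and $\sigma\sqrt{\gamma Z}/4\le\gamma/16+\sigma^2Z/4$. This gives

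$$
\gamma(s)\le16\,l\log\Big(1+\frac{\sqrt{\gamma(s)Z(s)}}{4l}\Big)+4\sigma^2Z(s). \tag{7}
$$

**Integration over $s$.** Let $\mu_i$ be the spectral measure of $\Gamma_i^*\Gamma_i$ at the vector $1$. The measure $\mu=\sum_i\mu_i$ is supported on $[0,1]$, and

$$
\mathcal E=\int x\,d\mu,\qquad\gamma(s)=\int\frac{s^2x^2}{(1+sx)^2}\,d\mu,\qquad Z(s)=\int\frac{s^2x}{(1+sx)^2}\,d\mu\le s^2\mathcal E.
$$

Since $e_\sigma(i\,|\,V)=\min_h\{\|\Gamma_i(1-h)\|^2+\sigma^2\|h\|^2\}$, we also have

$$
J_\sigma=\int\frac{\sigma^2x}{\sigma^2+x}\,d\mu.
$$

Direct integration now shows that

$$
\int_1^{\sigma^{-2}}\gamma(s)\frac{ds}{s^2}=\int\frac{x}{1+x}\,d\mu-J_\sigma\ge\frac{\mathcal E}2-J_\sigma,
$$

$$
\int_1^\infty\gamma(s)\frac{ds}{s^2}\le\mathcal E,\qquad\sigma^2\int_0^{\sigma^{-2}}Z(s)\frac{ds}{s^2}=J_\sigma.
$$

For $s\ge1$, the logarithm in (7) lies between $0$ and $\log s+\log(1+\sqrt{\gamma(s)\mathcal E}/4l)$. The measure $ds/s^2$ is a probability on $[1,\infty)$, under which $\log s$ has mean $1$. By concavity, the integral of that logarithm is at most $1+\log(1+\mathcal E/4l)$.

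Integrating (7) against $ds/s^2$ over $[1,\sigma^{-2}]$ therefore gives

$$
\mathcal E\le32\,l\Big(1+\log\big(1+\frac{\mathcal E}{4l}\big)\Big)+10J_\sigma.
$$

Since $1+\log u\le\log16+u/16$, the right-hand side is at most $91\,l+\mathcal E/2+10J_\sigma$. Thus $\mathcal E\le182\,l+20J_\sigma$. By Lemma 4, $\operatorname{tr}\Phi\le n$ and $\log(1+u)\le\sqrt u$,

$$
J_\sigma\le\sigma^2l\log\Big(1+\frac n{l\sigma^2}\Big)\le\sigma\sqrt{l\,n}.
$$

This proves (a).

**Approximate rank.** For (b), let $\sigma=1$. By (2), node $i$ contributes at most $I$ to $T_VT_V^*$. Hence $Q_V^{-1}\le2Q_{V\setminus\{i\}}^{-1}$, that is, $Q_{V\setminus\{i\}}\le2Q_V$. By Lemma 4, the sum in (b) is at most $2\int\log\det(I+\Phi)$.

The $l$ largest eigenvalues of $\Phi$ contribute at most $l\log(1+n/l)$ to the integrand. On $\ker\Phi_x$, which has codimension at most $l$, the quadratic forms of $\Phi$ and $\Phi_d$ agree. So the remaining eigenvalues have sum at most $\operatorname{tr}\Phi_d$, whose integral is at most $n\delta$. $\square$

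## 4. Core selection by Wiener filter

We first construct a random core that serves each node in expectation, and then turn it into a single core. This plan comes from stable committee selection (Cheng et al., 2020; Jiang, Munagala and Wang, 2020). The second step there relies on each voter ranking all committees. The operators $Q_S$ do not commute and provide no such ranking, so we need a different argument.

### 4.1 Random Cores

**Proposition 7.** Let $\kappa=(k+1)/l$. In the two cases of Theorem 6, set respectively

$$
\text{(a)}\ \ \varepsilon_k=\frac{200}\kappa+\frac{20\sigma}{\sqrt\kappa},\qquad\qquad\text{(b)}\ \ \varepsilon_k=2\delta+\frac{2\log(1+\kappa)}\kappa,\quad\sigma=1.
$$

If $i,j_1,\dots,j_k$ are independent with any common law $\pi$ on $V$, then

$$
\mathbb E\,e_\sigma\big(i\,|\,(j_1,\dots,j_k)\big)\le\varepsilon_k. \tag{8}
$$

Moreover, there is a random core $S$ of length $k$ with $\mathbb E\,e_\sigma(i\,|\,S)\le\varepsilon_k$ for every $i\in V$.

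**Proof.** For each outcome, the $k+1$ sampled nodes form a process of dimension $k+1$ that satisfies the same hypotheses as $y$. By Theorem 6, its leave-one-out errors have sum at most $(k+1)\varepsilon_k$. By symmetry they have equal expectations, which gives (8).

The last claim is the minimax theorem for the finite zero-sum game with payoff $e_\sigma(i\,|\,S)$. $\square$

In particular, for rank $l$, a core of $k$ uniformly chosen nodes has expected average error $e_0$ at most $200\,l/(k+1)$. Choosing it requires no knowledge of $\Phi$.

### 4.2 From a Random Core to a Single Core

A union bound over the nodes would cost a factor $\log n$. We avoid it by controlling a quadratic form on all bounded functions at once, through its change under one time step.

Let $U$ be multiplication by $z^{-1}$ on $\mathcal H$. For a bounded operator $X$, write

$$
X^U=U^*XU,\qquad\Delta X=X-X^U.
$$

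Then

$$
\Delta(XY)=(\Delta X)Y+X^U\Delta Y. \tag{9}
$$

Let $\mathcal A$ be the algebra of bounded operators $X$ for which $\Delta X$ is trace class and $U^{-t}XU^t$ converges strongly as $t\to+\infty$. The limit commutes with $U$, so it has the form $f\mapsto fK_X$ for a bounded $r\times r$ matrix function $K_X$. Put

$$
\tau(X)=\int\operatorname{tr}K_X.
$$

Strong limits of bounded sequences preserve products and order. Hence $\tau$ is a positive linear functional with $\tau(XY)=\tau(YX)$, and

$$
|\tau(XY)|\le\tau(X)\|Y\|\qquad\text{for }X,Y\in\mathcal A,\ X\ge0. \tag{10}
$$

**Lemma 8.** Let $X\ge0$ be bounded.

(i) If $X^U\ge X$, then $X\in\mathcal A$ and $\|\Delta X\|_1\le\tau(X)$.

(ii) If $X\in\mathcal A$, then $\langle Xf,f\rangle\le\tau(X)+\|\Delta X\|_1$ for every $f$ with $|f|\le1$ a.e.

**Proof.** In (i), the sequence $U^{-t}XU^t$ is bounded and increasing, so it converges strongly. Compute the trace of $-\Delta X\ge0$ in the orthonormal basis $\{U^tb_\nu:t\in\mathbb Z,\ \nu\le r\}$. For each $\nu$ the sum over $t$ telescopes, and it is at most

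$$
\lim_{t\to+\infty}\langle XU^tb_\nu,U^tb_\nu\rangle=\int[K_X]_{\nu\nu}.
$$

Summing over $\nu$ proves (i).

For (ii), telescoping gives

$$
\langle Xf,f\rangle=\int fK_Xf^*+\sum_{t\ge0}\langle(\Delta X)U^tf,U^tf\rangle.
$$

The first term is at most $\tau(X)$. For any unit vector $u\in\mathcal H$, Bessel's inequality gives

$$
\sum_t|\langle U^tf,u\rangle|^2\le\int|fu^*|^2\le1.
$$

Expanding $\Delta X$ in its eigenvectors bounds the second term by $\|\Delta X\|_1$. $\square$

The following moment bound plays the role of matrix sampling estimates such as that of Rudelson (1999).

**Lemma 9.** Let $p\ge1$ be an integer, $m=80p$ and $\rho=2/5$. Let $S_1,\dots,S_m$ be independent, each with finitely many values. Let $Y_j$ be an operator depending only on $S_j$, with $0\le Y_j\le I$ and $\mathbb EY_j\le I/3$. Put $Y=m^{-1}\sum_jY_j$. Then, for every $j$,

$$
\big\|\mathbb E[Y^q\,|\,S_j]\big\|\le\rho^q,\qquad0\le q\le2p. \tag{11}
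$$

If $L$ is trace class and depends only on $S_j$, then

$$
\mathbb E\big[\|(Y^U)^aLY^b\|_1\,\big|\,S_j\big]\le\rho^{a+b}\|L\|_1,\qquad0\le a,b\le p. \tag{12}
$$

**Proof.** The operator $Y^q$ is the average of $Y_{w_1}\cdots Y_{w_q}$ over all words $w\in\{1,\dots,m\}^q$. Call a position *old* if its letter is $j$ or has occurred earlier, and let $c(w)$ count the old positions.

At least $q-2c(w)$ positions carry a letter that differs from $j$ and occurs only once. In the conditional expectation of the product, independence replaces each of these factors by its mean. The norm of that expectation is thus at most $3^{-q}9^{c(w)}$.

In a uniformly random word, each position is old with probability at most $q/m$, given the earlier letters. The average of $9^{c(w)}$ is therefore at most $(1+8q/m)^q\le(6/5)^q$. This proves (11).

By the singular value decomposition, it suffices to prove (12) for $L=\langle\cdot,v\rangle u$ with unit vectors $u,v$. The trace norm is then $\|Y^aUu\|\,\|Y^bv\|$. The Cauchy–Schwarz inequality and (11), with $q=2a$ and $q=2b$, give the claim. $\square$

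The next theorem makes no assumption on the rank.

**Theorem 10.** Let $\sigma>0$ and $0<\varepsilon\le1/21$. Suppose that a random core $S$ of length $k\ge1$ satisfies $\mathbb E\,e_\sigma(i\,|\,S)\le\varepsilon$ for all $i\in V$. Let $S_\star$ be the concatenation of

$$
m=80\lceil30\log(k/\varepsilon)\rceil
$$

independent copies of $S$. Then

$$
\mathbb E\max_{i\in V}e_\sigma(i\,|\,S_\star)\le21\,\varepsilon.
$$

**Proof.** We bound $Q_{S_\star}$ by a fixed operator plus a random remainder, and control the remainder by Lemma 8.

**Normalization.** For any core, put $A_S=\varepsilon I+(1-\varepsilon)Q_S$. Let $A=\mathbb EA_S$, with the expectation taken over the given random core. Both operators lie between $\varepsilon I$ and $I$. Also $Q_S\le A_S$ and $\langle AW_i,W_i\rangle\le2\varepsilon$. Define

$$
N_S=A^{-1/2}A_SA^{-1/2},\qquad R_S=\big(\tfrac23A+\tfrac13A_S\big)^{-1},
$$

$$
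B_S=A^{1/2}R_SA^{1/2}=3(2I+N_S)^{-1},\qquad Y_S=(I-B_S)^2.
$$

Since $0\le N_S\le\varepsilon^{-1}I$, the spectrum of $B_S$ lies in $[\varepsilon,3/2]$. Consequently,

$$
\|I-B_S\|\le1,\qquad\varepsilon I\le I-Y_S\le2B_S. \tag{13}
$$

For $x\ge0$ we have

$$
\Big(\frac{x-1}{x+2}\Big)^2\le\frac14+\frac x{12}.
$$

Indeed, the left-hand side is at most $1/4$ for $x\le1$, and at most $(x-1)/12$ for $x\ge1$. As $\mathbb EN_S=I$, it follows that $\mathbb EY_S\le I/3$. Lemma 9 therefore applies to the copies $S_1,\dots,S_m$, with $Y_j=Y_{S_j}$ and $p=m/80$.

**An operator bound.** Adding sensors decreases $Q_S$, and hence increases $B_S$. By (13),

$$
B_{S_\star}\ge B_{S_j}\ge\tfrac12(I-Y_j)\quad\text{for all }j.
$$

Averaging over $j$ and inverting gives $N_{S_\star}\le6(I-Y)^{-1}-2I$. Since $0\le Y\le(1-\varepsilon)I$, splitting the spectrum of $Y$ at $1/2$ shows that

$$
(I-Y)^{-1}\le2I+\varepsilon^{-1}(2Y)^p.
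$$

Therefore

$$
Q_{S_\star}\le10A+\frac{6\cdot2^p}\varepsilon X,\qquad X:=A^{1/2}Y^pA^{1/2}. \tag{14}
$$

**Traces for one core.** Let $S$ have length $k$. Delaying the filter in (4) shows that $Q_S^U\le Q_S$, so $I-Q_S$ satisfies the hypothesis of Lemma 8(i).

The operator $I-Q_S$ annihilates every $f$ that is pointwise orthogonal to the $k$ rows indexed by $S$. This set of functions is invariant under $U$. Thus $K_{I-Q_S}$ is a positive contraction of rank at most $k$ a.e., and $\tau(I-Q_S)\le k$.

The square root preserves operator order and inversion reverses it. So Lemma 8(i) also applies to $I-A^{1/2}$ and $R_S-I$. These operators satisfy

$$
0\le I-A^{1/2}\le I-A,\qquad0\le R_S-I\le\varepsilon^{-1}(I-R_S^{-1}).
$$

It follows that

$$
\|\Delta A^{1/2}\|_1\le\tau(I-A)\le k,\qquad\|\Delta R_S\|_1\le\tau(R_S-I)\le k/\varepsilon.
$$

By (9) and $\|R_S\|\le1/\varepsilon$, we get $\|\Delta B_S\|_1\le3k/\varepsilon$. Moreover,

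$$
I-B_S=(I-A)-A^{1/2}(R_S-I)A^{1/2}
$$

is a difference of two positive operators, each with $\tau$ at most $k/\varepsilon$. Using (9), (10) and (13), we conclude that

$$
\|\Delta Y_S\|_1\le6k/\varepsilon,\qquad\tau(Y_S)\le2k/\varepsilon. \tag{15}
$$

**The remainder.** We have $\tau(X)\le\tau(Y^p)=m^{-1}\sum_j\tau(Y_jY^{p-1})$. Condition the $j$-th term on $S_j$. Then (10), (11) and (15) give

$$
\mathbb E\,\tau(X)\le2k\rho^{p-1}/\varepsilon.
$$

By (9) and $\|A\|\le1$,

$$
\|\Delta X\|_1\le\|(\Delta A^{1/2})Y^p\|_1+\|(Y^U)^p\Delta A^{1/2}\|_1+\frac1m\sum_{j=1}^m\sum_{a+b=p-1}\|(Y^U)^a(\Delta Y_j)Y^b\|_1.
$$

Hence, by (12) and (15),

$$
\mathbb E\|\Delta X\|_1\le2k\rho^p+6pk\rho^{p-1}/\varepsilon.
$$

Lemma 8(ii) holds for all the $W_i$ simultaneously, so

$$
\mathbb E\max_i\langle XW_i,W_i\rangle\le10pk\rho^{p-1}/\varepsilon=25pk\rho^p/\varepsilon.
$$

Together with (4) and (14), this yields

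$$
\mathbb E\max_ie_\sigma(i\,|\,S_\star)\le20\varepsilon+150\,p\,(4/5)^p\,k/\varepsilon^2.
$$

Finally, $p(4/5)^p\le16e^{-p/5}\le16(\varepsilon/k)^6$. The last term is thus at most $2400\,\varepsilon^4\le\varepsilon$. $\square$

### 4.3 Cores of Dimension-Free Size

We can now prove the main result.

**Theorem 11.** There is an absolute constant $C$ such that the following holds for all $n,l\ge1$, all $0<\varepsilon<1$, and every process satisfying (2).

(a) If $\operatorname{rank}\Phi\le l$ a.e., there is a core $S$ of length at most $C\frac l\varepsilon\log\frac{2l}\varepsilon$ such that

$$
\max_{i\in V}e_\sigma(i\,|\,S)<\varepsilon\qquad\text{for all }\sigma^2\le\varepsilon.
$$

(b) If $y$ has rank $l$ up to $\delta$, there is a core $S$ of length at most $C\frac l\varepsilon\log\frac2\varepsilon\log\frac{2l}\varepsilon$ such that

$$
\max_{i\in V}e_\sigma(i\,|\,S)<42\,\delta+\varepsilon\qquad\text{for all }\sigma\le1.
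$$

**Proof.** By monotonicity, it suffices to treat the largest $\sigma$ in each case.

For (a), take $\sigma^2=\varepsilon$ and $k=\lceil10^6\,l/\varepsilon\rceil$. Proposition 7 gives a random core with expected error at most $\varepsilon/42$ at every node. Apply Theorem 10 at level $\varepsilon/42$. Some outcome of $S_\star$ has maximal error at most $\varepsilon/2$, and its length is $80k\lceil30\log(42k/\varepsilon)\rceil$.

For (b), take $\sigma=1$ and $k=\lceil C_0(l/\varepsilon)\log(2/\varepsilon)\rceil$. For a sufficiently large absolute constant $C_0$, Proposition 7 gives

$$
\varepsilon_k\le\varepsilon':=2\delta+\varepsilon/42.
$$

If $\varepsilon'>1/21$, then $42\delta+\varepsilon>1$ and any core works. Otherwise, Theorem 10 at level $\varepsilon'$ gives a core of the stated length with maximal error at most $42\delta+\varepsilon/2$. $\square$

The theorem also bounds the gain. In case (a), the choice $\sigma^2=\varepsilon$ in (3) shows that every node is reconstructed by FIR filters with $\sum_\nu\|h_\nu\|^2<1$. After repeated sensors are merged, the sum of the filter norms is at most the square root of the core length.

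In the language of Definition 1, stable LRDNs with small cores approximate all rational low rank processes.

**Corollary 12.** Let $\Phi$ be rational of rank $l$ and satisfy (2). For every $0<\varepsilon<1$, there is a stable LRDN with $O((l/\varepsilon)\log(2l/\varepsilon))$ core nodes whose output $\hat y$ satisfies

$$
\mathbb E|\hat y_{(i)}(t)-y_{(i)}(t)|^2<\varepsilon\qquad\text{for all }i\in V.
$$

**Proof.** Take the core of Theorem 11(a), and let $y_S$ collect its distinct nodes. Choose an FIR matrix $G_{\rm ml}$ that reconstructs each remaining node from $y_S$ with error below $\varepsilon$. With $v$ a normalized white noise independent of $y$, put

$$
\hat y_{\rm l}=y_S+\eta v,\qquad\hat y_{\rm m}=G_{\rm ml}(z)\hat y_{\rm l}.
$$

For small $\eta>0$, all errors remain below $\varepsilon$.

The spectrum of $\hat y_{\rm l}$ is rational and positive definite on the circle. It therefore factors as $L\Lambda L^*$, where $L$ and $L^{-1}$ are stable, $L(\infty)$ is unit lower triangular, and $\Lambda$ is constant, positive and diagonal. Then $G_{\rm l}=I-L^{-1}$ and $w_{\rm l}=L^{-1}\hat y_{\rm l}$ satisfy Definition 1. $\square$

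The minimax step can be replaced by iterative reweighting in the manner of Clarkson (1995). Start with unit weights on the nodes. In round $t$, draw a core $S_t$ of $k$ independent nodes in proportion to the weights, and multiply the weight of each node $i$ by $1+e_\sigma(i\,|\,S_t)$.

By (8), the expected total weight after $T$ rounds is at most $ne^{T\varepsilon_k}$. The weight of node $i$ is at least $2^{\sum_te_\sigma(i|S_t)}$. Hence, for $T\ge\varepsilon_k^{-1}\log n$,

$$
\mathbb E\max_i\frac1T\sum_{t=1}^Te_\sigma(i\,|\,S_t)\le3\varepsilon_k.
$$

The uniform law on $S_1,\dots,S_T$ can then be used in Theorem 10. This procedure evaluates $nT$ Wiener filters with $k$ inputs each and needs no search over subsets.

## 5. Example

The following network shows that the order $l/\varepsilon$ cannot be improved. Fix $N\ge1$, put $q=2N$, and define $\varrho>0$ by $\varrho^2=1-1/q$. In the variable $\lambda=z^{-1}$, consider the Blaschke product

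$$
B(\lambda)=\frac{\lambda^q+\varrho^q}{1+\varrho^q\lambda^q}.
$$

Its zeros form $N$ conjugate pairs $\alpha_i,\bar\alpha_i$. Let $W_i$ be $B$ with the two Blaschke factors at $\alpha_i$ and $\bar\alpha_i$ removed. With a scalar normalized white noise $w$, set

$$
y_{(i)}(t)=W_i(z^{-1})w(t),\qquad i=1,\dots,N.
$$

Each $W_i$ is real, stable and all-pass. So every node is white, and any one node determines all the others through two-sided filters. Taking $l$ independent copies gives a rational process of rank $l$ with $n=lN$ nodes and $\Phi_{ii}=1$.

**Proposition 13.** In this network, $e_\sigma(i\,|\,S)>1/(4N)$ for all $\sigma\ge0$ whenever $i$ does not occur in $S$.

**Proof.** It suffices to consider $\sigma=0$ and one copy. For $j\ne i$ we have $W_j(\alpha_i)=0$. Every residual $f=W_i-\sum_{j\ne i}h_jW_j$ therefore satisfies $f(\alpha_i)=W_i(\alpha_i)$. The bound for point evaluation in $H^2$ gives

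$$
\|f\|^2\ge(1-\varrho^2)|W_i(\alpha_i)|^2=|W_i(\alpha_i)|^2/q.
$$

Removing a Blaschke factor only increases the modulus in the disc, so

$$
|W_i(\alpha_i)|\ge(1-\varrho^2)|B'(\alpha_i)|=\frac{\varrho^{q-1}}{1-\varrho^{2q}}.
$$

Since $\varrho^{2(q-1)}\ge1/e$ and $\varrho^{2q}\ge1/4$, we obtain $|W_i(\alpha_i)|^2\ge16/(9e)>1/2$. $\square$

Quantities of this kind are familiar from bounded analytic interpolation (Jones, 1983). Here they have four consequences.

- Exact causal reconstruction may need all $n$ nodes, even at rank one. A positive tolerance in Theorem 11 is unavoidable.
- The leave-one-out errors have sum greater than $l/4$. For $\sigma=0$, Theorem 6(a) is sharp up to its constant.
- For $k\ge l$, take $N=\lceil2k/l\rceil$. Every core of length $k$ misses at least half the nodes, so its average error exceeds $l/(24k)$. Random selection thus has the optimal worst-case order.
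- For $\varepsilon\le1/4$, take $N=\lfloor1/(4\varepsilon)\rfloor$. Error at most $\varepsilon$ at every node requires all $lN\ge l/(8\varepsilon)$ nodes. Theorem 11(a) is therefore optimal up to its logarithm.

## 6. Conclusions

We have shown that low rank alone gives a network a small causal core. An exact stable relation may require every node, yet $O((l/\varepsilon)\log(2l/\varepsilon))$ nodes always reconstruct each node to accuracy $\varepsilon$, with bounded gain and regardless of the dimension and the dynamics. A similar bound holds under arbitrary output errors.

For the average error the order $l/\varepsilon$ is exact. Whether the logarithm is needed for the worst node remains open. The constants have not been optimized. The core need not be unique, and its edges describe a reconstruction of the process, which may differ from the physical interconnection.

## References

Adamyan, V.M., Arov, D.Z., and Krein, M.G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15, 31–73.

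Anderson, B.D.O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration*, 1, 284–292.

Brillinger, D.R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cao, W. and Li, A. (2025). Modeling and topology estimation of low rank dynamical networks. arXiv:2511.06674.

Cao, W., Lindquist, A., and Picci, G. (2023). Modeling of low rank time series. *IEEE Transactions on Automatic Control*, 68. arXiv:2109.11814.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. (2020). Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4).

Clarkson, K.L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 488–499.

Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: One-sided representations. *Journal of Econometrics*, 185, 359–371.

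Frieze, A., Kannan, R., and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51, 1025–1041.

Gersing, P. (2024). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.

Jiang, Z., Munagala, K., and Wang, K. (2020). Approximately stable committee selection. In *Proceedings of the 52nd ACM Symposium on Theory of Computing*. arXiv:1910.14008.

Jones, P.W. (1983). $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Mathematica*, 150, 137–152.

Materassi, D. and Salapaka, M.V. (2012). On the problem of reconstructing an unknown topology via locality properties of the Wiener filter. *IEEE Transactions on Automatic Control*, 57, 1765–1777.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 60–72.

Seiler, E. and Simon, B. (1975). An inequality among determinants. *Proceedings of the National Academy of Sciences*, 72, 3277–3278.

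Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. *Acta Mathematica*, 98, 111–150.
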